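# Recursive Sketching for Frequency Moments at High Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Braverman and Ostrovsky (2010) used a recursive sketch to approximate $F_k$, $k>2$, within $1\pm\epsilon$ in slightly more than $\epsilon^{-2-4/k}n^{1-2/k}\log(m)\log(nm)$ bits, with constant failure probability. Later algorithms improved this bound, but all of them pay a factor $L=\ln(1/\delta)$ to fail with probability $\delta$. For large $L$ this leaves a polynomial gap to the known lower bounds. We close the gap, and show that neither side was tight. For every fixed $k>2$, the one-pass space complexity on insertion-only streams is
$$\Theta\Big(\min\Big\{\epsilon^{-2}n^{1-\frac2k}L,\ \ \epsilon^{-\frac{k}{k-1}}\,n^{1-\frac1{k-1}}L^{\frac1{k-1}}\Big\}\Big)$$
bits, provided that $L\le \epsilon^kn/\mathrm{polylog}(nm)$ and the length bound $m$ is at least a sufficiently large multiple of $n$. No logarithmic factors are hidden. As a consequence, $F_k$ is polynomially easier without deletions than with them when $\delta$ is small.

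# 1 Introduction

We work in the streaming model of Alon, Matias and Szegedy [1].

**Definition 1.1.** *A stream $D$ is a sequence of at most $m$ items from $[n]$. We write $f_i$ for the number of occurrences of $i$, $F_k=\sum_i f_i^k$ for the $k$-th frequency moment, and $F_0$ for the number of distinct items.*

**Definition 1.2.** *An $(\epsilon,\delta)$-approximation algorithm reads $D$ once and, with probability at least $1-\delta$, outputs a number in $(1\pm\epsilon)F_k$. It knows $n$ and $m$, but not the actual length. It may toss coins, and must store any random bits that it reuses.*

Throughout, $k>2$ is a fixed real number and constants may depend on $k$. We take $\epsilon\le 1/4$ and $\delta\le1/3$, and put
$$L=\ln(1/\delta),\qquad \ell=\lceil\log (4nm)\rceil .$$

For $k=2$, tight bounds were found by Braverman and Zamir [8], and extended to small $\delta$ by Swartworth, Woodruff and Zhou [17]. For $k>2$ the following is known.

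- **[Upper bounds:]** Indyk and Woodruff [13] reached the exponent $1-2/k$. For constant $\delta$, Braverman and Ostrovsky [6] used $O(\epsilon^{-2-4/k}n^{1-2/k}\log(m)\log(nm))$ bits times an iterated logarithm. Improvements followed in [2, 7, 11]. The two best bounds are incomparable. Braverman, Katzman, Seidell and Vorsanger [5] use $O(n^{1-2/k})$ bits for $k>3$, constant $\epsilon,\delta$ and $m=\mathrm{poly}(n)$, which gives $O(n^{1-2/k}L)$ by repetition. Ganguly and Woodruff [12] use $O(n^{1-2/k}(\epsilon^{-2}L+\epsilon^{-4/k}L^{2/k}\log n))$ *words* for every $k>2$.

- **[Lower bounds:]** The bound $\Omega(n^{1-2/k})$ comes from [3, 9]. Woodruff and Zhou [19] proved $\Omega(\epsilon^{-2}n^{1-2/k})$. For constant $\epsilon$, Kamath, Price and Woodruff [14] proved $\Omega(\min\{n^{1-2/k}L,\ n^{1-1/k}\})$.

**Main Technical Challenge:** The lower bound of [14] stops growing at $L=n^{1/k}$, because its hard instance can be solved by a deterministic heavy hitters algorithm. The upper bounds keep growing, and become linear in $n$ at $L=n^{2/k}$. Closing this gap takes both a harder instance and an algorithm that does better than repetition. Closing it up to a constant also rules out spending $\log n$ bits on each stored item.

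**Our Results:** Define
$$\Psi(n,\epsilon,\delta)=\min\Big\{\frac{n^{1-2/k}L}{\epsilon^2},\ \ n\Big(\frac{L}{\epsilon^kn}\Big)^{1/(k-1)}\Big\}.$$
The two terms are equal at $L=\epsilon n^{1/k}$, and the second is smaller beyond that point. We give an $(\epsilon,\delta)$-approximation algorithm that uses
$$O\big(\Psi+L\epsilon^{-k}\ell^{O(1)}\big)$$
bits (Theorem 5.8). We prove that $\Omega(\Psi)$ bits are necessary whenever $L\le\epsilon^kn$ (Theorem 6.2). The bounds match for $L\le\epsilon^kn/\ell^{C}$ (Theorem 6.4).

For example, take $k=3$, constant $\epsilon$ and $L=n^{2/3}$. The known lower bound was $\Omega(n^{2/3})$, and no sublinear algorithm was known. The answer is $\Theta(n^{5/6})$. With deletions, the same task needs $\Omega(n)$ bits (Proposition 6.3).

We do not determine the complexity up to a constant when $L>\epsilon^kn/\ell^C$, where it is already at least $n/\ell^{O(1)}$. We make no attempt to optimize update time.

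**An Alternative Perspective of Our Results:** Almost all the memory of a recursive sketch goes to its top levels, where the universe is still large. The median method stores these levels $L$ times. We replace all their copies by one very reliable summary, which we call an *outline*, and repeat only the cheap lower levels. If the repetitions begin at sampling rate $1/\sigma$, they cost $L\epsilon^{-2}(n/\sigma)^{1-2/k}$ bits. The outline costs about $\epsilon^{-1}n^{1-1/k}\sigma^{1/k}$ bits. Balancing the two gives the second term of $\Psi$.

**Informal Ideas:** We keep the recursion of [6], which builds on the subsampling of [13], and change its analysis. It suffices to estimate each frequency with root mean square error $\epsilon F_k^{1/k}$. The estimates may be biased, because the recursion multiplies their errors by independent signs.

To obtain such estimates, we sample occurrences and drop the samples that do not recur. This approach comes from [7]. Hashed sampling pools and signatures that grow with the counter come from [5]. We add an eviction rule whose analysis works for every $k>2$.

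An outline may be wrong on some items, and larger errors must be rarer. This graded guarantee is inspired by the "shelves" of [12]. We compute it with a cascade of Misra–Gries tables [16] on short hash values, each of which shortens the stream by a factor of four. Running Misra–Gries on a sampled and hashed stream is an idea of [4]. Serial filters, and exact counting after detection, appear in [10].

Our hard instance plants items in half of the players' inputs, as in [14]. It amplifies them at the end of the stream, as in [15, 19], and plants many of them, as [12] does for linear sketches. The new step is a divergence bound for many planted items against arbitrary one-way protocols.

## 1.1 Roadmap

Section 2 analyzes the recursive sketch with additive errors, and Section 3 shows how to skip its top levels. Section 4 combines the two into a generic algorithm. Section 5 constructs its subroutines and proves the upper bound. Section 6 proves the lower bound.

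# 2 Recursive Sketches with Additive Errors

Write $v_i=f_i^k$, $F=F_k(D)$ and $F(U)=\sum_{i\in U}v_i$. Let $D_U$ be the substream of items in $U$. We assume $D$ is non-empty. We often use
$$0\le a^k-b^k\le ka^{k-1}(a-b)\qquad(0\le b\le a).\tag{1}$$

**Definition 2.1.** *An $(N,\alpha)$-point oracle is a streaming algorithm that always outputs a vector $\hat f$ with $0\le\hat f\le f$. On streams with $F_0\le N$ it must satisfy $E(f_i-\hat f_i)^2\le\alpha^2F_k^{2/k}$ for every $i$.*

Let $\phi=\lceil\log(100n)\rceil$. Let $h_1,\dots,h_\phi:[n]\to\{0,1\}$ be independent functions, each with uniform and pairwise independent values. Put $U_0=[n]$ and $U_j=\{i\in U_{j-1}:h_j(i)=1\}$.

For each $j<\phi$, run an independent $(N_j,\alpha)$-point oracle on $D_{U_j}$, where $N_j=\max\{1,400N2^{-j/2}\}$. Call its output $\hat f^{j}$. Following [6], define
$$Y_\phi=0,\qquad Y_j=2Y_{j+1}+\sum_{i\in U_j}(1-2h_{j+1}(i))\,(\hat f^j_i)^k .$$

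**Lemma 2.2.** *If $F_0\le N$, then $|Y_0-F|=O(\alpha F)$ with probability at least $0.96$.*

*Proof.* The numbers $F(U_j)$ satisfy the same recurrence with $v_i$ in place of $(\hat f_i^j)^k$. With $d_{ji}=v_i-(\hat f^j_i)^k$, this gives
$$F-Y_0=2^\phi F(U_\phi)+\sum_{j<\phi}2^j\sum_{i\in U_j}(1-2h_{j+1}(i))d_{ji}.$$
Call a pair $(j,i)$ *light* if $2^jv_i\le100F$. Let $G_j$ indicate that $F_0(D_{U_j})\le N_j$. Each of the following events has probability at most $0.01$.

- $U_\phi$ is non-empty.
- Some $G_j$ is zero. Markov's inequality bounds this by $\sum_j2^{-j/2}/400$.
- $i\in U_j$ for some pair that is not light. For fixed $i$ it suffices to consider the least such $j$, and then $2^{-j}<v_i/(100F)$.

Outside these events, $F-Y_0$ equals
$$T=\sum_{(j,i)\text{ light}}2^jG_j\mathbf 1_{i\in U_j}(1-2h_{j+1}(i))d_{ji}.$$
The function $h_{j+1}$ is independent of $h_1,\dots,h_j$ and of the oracles at levels up to $j$. Its values are pairwise independent. Hence the terms of $T$ are orthogonal.

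For a light pair, Jensen's inequality gives
$$E\big(F(U_j)^{2/k}\mid i\in U_j\big)\le(v_i+2^{-j}F)^{2/k}\le(101\cdot2^{-j}F)^{2/k}.$$
By (1) and Definition 2.1,
$$E(T^2)=O(\alpha^2F^{2/k})\sum_if_i^{2k-2}\sum_{j:\,(j,i)\text{ light}}2^{j(1-2/k)}.$$
Since $k>2$, the inner sum is $O((F/v_i)^{1-2/k})$ when $v_i>0$. Thus $E(T^2)=O(\alpha^2F\sum_if_i^k)=O(\alpha^2F^2)$. Markov's inequality completes the proof. □

# 3 An Extension: Skipping the Top Levels

**Definition 3.1.** *A vector $g$ with $0\le g\le f$ is a $(\sigma,\Delta)$-outline if, for every integer $j\ge0$, at most $\sigma2^{-(k+1)j}$ items have $f_i-g_i>2^j\Delta$.*

The part of $F$ that an outline misses can be estimated from a small sample.

**Lemma 3.2.** *Let $g$ be a fixed $(\sigma,\Delta)$-outline with $\Delta=\gamma(F/\sigma)^{1/k}$, and put $d_i=v_i-g_i^k$. Let $U$ contain each item with probability $\pi\ge1/\sigma$, pairwise independently. With probability at least $0.98$,*
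$$\Big|\pi^{-1}\sum_{i\in U}d_i-\sum_id_i\Big|=O(\gamma F).$$

*Proof.* Put $e_i=f_i-g_i$ and $J=\{i:e_i>\Delta\text{ or }f_i>\Delta/\gamma\}$. We have
$$\sum_{e_i>\Delta}e_i^k\le\sum_{j\ge0}\sigma2^{-(k+1)j}(2^{j+1}\Delta)^k=2^{k+1}\gamma^kF.$$
By (1) and Hölder's inequality, $\sum_{e_i>\Delta}d_i=O(\gamma F)$. The other items of $J$ have $d_i\le k\gamma v_i$. So $\sum_Jd_i=O(\gamma F)$. By Markov's inequality, $\pi^{-1}\sum_{J\cap U}d_i=O(\gamma F)$ with probability $0.99$.

Outside $J$ the estimate is unbiased, with variance at most
$$\sigma\sum_{i\notin J}d_i^2\le\sigma k^2\Delta^2(\Delta/\gamma)^{k-2}F=k^2\gamma^2F^2.$$
Chebyshev's inequality gives the lemma. □

# 4 A Generic Algorithm

Let $\gamma=\epsilon/C$ for a large constant $C$. Let $\sigma\ge1$ be a parameter, and let $\pi$ be the least power of two that is at least $1/\sigma$.

---

**Algorithm 4.1.** *Confident Sum$(D,\epsilon,\delta,\sigma)$*

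1. If $\sigma=1$, set $g=0$. Otherwise compute a vector $g$ that is a $(\sigma,\gamma(F/\sigma)^{1/k})$-outline with probability at least $1-\delta/2$.
2. In the same pass, perform $\Theta(L)$ independent trials. In each trial, sample $U$ pairwise independently at rate $\pi$. Compute the estimate $Y_0$ of Section 2 on $D_U$, with $N=100\pi n$ and $\alpha=\gamma$.
3. For each trial form $Z=\sum_ig_i^k+\pi^{-1}\big(Y_0-\sum_{i\in U}g_i^k\big)$.
4. Output the median of the values $Z$.

---

**Theorem 4.2.** *Algorithm 4.1 is an $(\epsilon,\delta)$-approximation algorithm. If point oracles take $\mu(N,\alpha)$ bits, then the trials take $O(L\sum_{j<\phi}(\mu(N_j,\gamma)+\ell))$ bits.*

*Proof.* Fix a successful outcome of step 1. In each trial,
$$Z-F=\pi^{-1}(Y_0-F(U))+\Big(\pi^{-1}\sum_{i\in U}d_i-\sum_id_i\Big).$$
With probability $0.98$, both $|U|\le N$ and $F(U)\le100\pi F$. Lemma 2.2 then bounds the first term. The second term is zero if $\sigma=1$, and is bounded by Lemma 3.2 otherwise. So $|Z-F|=O(\gamma F)\le\epsilon F$ with probability at least $0.92$.

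Given $g$, the trials are independent. The median therefore fails with probability at most $\delta/2$. The memory bound counts the oracles and hash functions. Precision of $O(\ell+\log(1/\epsilon))$ bits suffices for the final arithmetic. □

# 5 Approximating Large Frequency Moments on Streams

All numerical parameters in this section lie between $(nm)^{-O(1)}$ and $(nm)^{O(1)}$. In particular, a $d$-wise independent hash function takes $O(d\ell)$ bits. Every table has a fixed capacity, so the memory bounds hold even when a promise about the stream fails. We use two standard facts.

**Fact 5.1.** *(Misra–Gries [16].) A deterministic table of $K$ counters has the following property on streams of length at most $M$. At all times, the counter of each item (zero if absent) is at most its frequency so far, and at least that frequency minus $M/K$. An arrival can increase only its own counter, and only by one.*

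**Fact 5.2.** *A multiset of at most $K$ elements of $[R]$ can be kept in $O(K\log(2+R/K))$ bits, by encoding the gaps of the sorted list. Rewriting the list takes the same order of space.*

## 5.1 Point Oracles

**Lemma 5.3.** *Let $t\ge4$ be a power of two and let $N\ge t$ be an integer. There is an algorithm that uses $O(N/t^2+(1+N/t^k)\ell^{O(1)})$ bits and keeps a growing list of $O((1+N/t^k)\ell)$ items. If $F_k\le N$ and $f_x\ge t$, then with probability at least $1/80$ the item $x$ is listed no later than its $t$-th occurrence.*

*Proof.* **Construction.** Put $W=\lceil N/t\rceil$, $S=\lceil W/t\rceil$ and $s^*=\log t-1$. We read only the first $N$ positions, which is the whole stream if $F_k\le N$. Cut them into at most $t$ *epochs* of $W$ positions.

For each *type* $\beta=0,\dots,\log t$ we run an independent process. Put $\rho=2^\beta/t$ and $a_s=128\cdot4^s$. Let $R_s$ be the least power of two that is at least $16\cdot2^{ks}a_s2^\beta S$. Then
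$$\theta_s:=\frac{a_sW\rho}{R_s}\le\frac{2^{-ks}}{16},\qquad\frac{2^\beta S}{R_s}\le\frac{2^{-ks}}{16}.\tag{2}$$

Each epoch $e$ has a *pool* $U_e\subseteq[n]$ that contains each item with probability $\rho$, 3-wise independently. The seed of $U_e$ is the value at $e$ of a pairwise independent function, so any two pools are independent. Each *stage* $s<s^*$ has its own pairwise independent function $h_s:[n]\to[R_s]$. The process maintains *tokens*, as follows.

1. An arrival $y\in U_e$ in epoch $e$ creates a token with probability $2^{-\beta}$, using a fresh coin. The token enters stage $0$ with *owner* $y$. Thus each position creates a token with probability $1/t$.
2. A token in stage $s$ stores its age in epochs, the value of $h_s$ on its owner, and a count. It does not store the owner. A later arrival $z$ *matches* it if $z$ is in the pool of the token's birth epoch and $h_s(z)$ is the stored value.
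3. At its $2^s$-th match in stage $s$, the token enters stage $s+1$, with the matching item as owner. On entering stage $s^*$, it appends that item to the list and disappears.
4. A token in stage $s$ is deleted when its age reaches $a_s$.

Call this the *ideal* process. In it, the history of a token depends only on its pool, its coin and the functions $h_s$.

The real process also has capacities. Let $\eta=\min\{k-2,1\}/14$, let $C_1$ be a large constant, and put
$$K_{\beta,s}=\lceil C_1(S2^{-\eta(\beta+s)}+\ell)\rceil .$$
Each stage keeps a young and an old generation of tokens. Entering tokens join the young one. After $K_{\beta,s}$ entries, the old generation is deleted and the young one becomes old. So a token is evicted only after at least $K_{\beta,s}$ later entries into its stage. Each type may append at most $\lceil C_1(1+N/t^k)\rceil$ items to the list. Capacities only remove tokens from the ideal process.

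A token has $S2^{O(\beta+s+1)}$ possible values. By Fact 5.2, a generation takes $O(K_{\beta,s}(\beta+s+1))$ bits. These bounds sum to $O(S+\ell^{4})$. Adding the list and the hash functions gives the stated memory.

Now assume $F_k\le N$, and truncate the stream after the $t$-th occurrence of $x$.

**Competing tokens.** Fix a type and consider its ideal process. A *stranger* is a matching item other than the current owner. The pool and the owner in stage $j$ are independent of $h_j$. Hence a pool item other than the owner has the stored hash value with probability $1/R_j$.

For $s\le s^*$ and a set $I$ of positions, let $E_p$ be the following event: position $p$ creates a token that enters stage $s$ at a position of $I$, without $x$ having created or matched it. Let $e(p)$ be the epoch of $p$, and define
$$\nu_{\beta,s}(I)=\sum_p\Big(P(E_p)+P(E_p\mid x\in U_{e(p)})\Big).$$
This is a deterministic measure on positions. We claim that
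$$\nu_{\beta,s}(\text{one epoch})\le2a_sS,\qquad\nu_{\beta,s}(\text{all positions})=O\big((N/t)2^{-(k-1)s}\big).\tag{3}$$
Under both probability laws in the definition, the items other than $x$ join the pool pairwise independently at rate $\rho$. The first bound holds because an entering token was born in the last $a_s$ epochs. The second is immediate for $s=0$.

For $s\ge1$, call an item *heavy* if its frequency is at least $2^{s-1}$. Heavy items occupy $H\le N2^{-(k-1)(s-1)}$ positions. A token that finishes stage $s-1$ with no stranger has a heavy owner in that stage. So every counted token falls into one of three cases.

- *A stranger matched it in stage $s-1$.* The expected number of such tokens is at most $(N/t)(\theta_{s-1}+1/R_{s-1})$. The second term covers the case where the stranger is the token's creator.
- *Its creator is heavy.* The expected number is at most $H/t$.
- *Its creator is not heavy, and a heavy stranger matched it in some stage $j$.* A heavy position can match stage-$j$ tokens from at most $a_jW$ birth positions. The expected number is at most $\sum_jHa_jW\rho/(tR_j)\le H/t$.

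Together with (2), this proves (3).

**Candidates.** Let $n_e$ be the number of occurrences of $x$ in epoch $e$. An occurrence $p$ of $x$ in epoch $e$ is a *candidate* if it is among the first $t/2$ overall and among the first $\lceil n_e/2\rceil$ in its epoch. There are between $t/4$ and $t/2$ candidates. Give $p$ the type $\beta(p)=\lceil\log n_e\rceil$. Let $A_p$ be the event that $p$ creates a token of that type, so $P(A_p)=1/t$.

Condition on $A_p$, and let $\beta=\beta(p)$. In expectation, $x$ creates at most $1+n_e2^{-\beta}+1\le3$ tokens of type $\beta$. If $x$ matches a token created by another item, it does so first as a stranger. Counting births in epoch $e$ and in other epochs separately, the expected number of such tokens is at most
$$\Big(\frac Wt+\frac{N\rho}t\Big)\sum_j\frac1{R_j}\le1,$$
by (2). The conditioning replaces the law of $U_e$ by its law given $x\in U_e$, and leaves the law of each other pool unchanged. Therefore
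$$E(\text{entries into stage }s\text{ of type }\beta\text{ during }I\mid A_p)\le\nu_{\beta,s}(I)+4.\tag{4}$$

For $s<s^*$, let $I_s(p)$ be the closed interval from the $(2^s-1)$-th to the $(2^{s+1}-1)$-th occurrence of $x$ after $p$. The zeroth occurrence is $p$ itself. Each position lies in $I_s(p)$ for at most $2^{s+1}$ candidates.

The token of $p$ spends stage $s$ in $I_s(p)$ and lists $x$ in time, unless one of four things happens. We show that each has probability at most $1/8$ given $A_p$, on average over the candidates.

*(a) A stranger matches it.* This has probability at most $\sum_s\theta_s\le1/8$.

*(b) It grows too old.* Then, for some $s$, at least $a_s$ epoch boundaries lie between $p$ and the end of $I_s(p)$. There are at most $t$ boundaries, and each is counted for at most $2^{s+1}$ candidates. So at most $\sum_st2^{s+1}/a_s\le t/32$ candidates are affected.

*(c) It is evicted.* Let $T_{\beta,s}$ be the sum of $\nu_{\beta,s}(I_s(p))$ over the candidates of type $\beta$. By (3) and $N/t\le St$,
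$$T_{\beta,s}=O(St2^{-(k-2)s}).$$
If $\beta\ge6s+3$, each candidate is followed by at least $2^{\beta-2}\ge2^{s+1}$ occurrences in its own epoch, so $I_s(p)$ lies in that epoch. At most $t2^{1-\beta}$ epochs have type $\beta$. In this case (3) also gives
$$T_{\beta,s}\le2^{s+1}\cdot t2^{1-\beta}\cdot2a_sS=O(St2^{-\beta/2}).$$
Using the first bound for $\beta<6s+3$ and the second otherwise, we get $T_{\beta,s}=O(St2^{-2\eta(\beta+s)})$. By (4) and Markov's inequality, the eviction probabilities sum to at most
$$\sum_{\beta,s}\frac{T_{\beta,s}}{K_{\beta,s}}+\frac{4ts^*}{C_1\ell}=O(t/C_1).$$
This is at most $t/32$ for large $C_1$.

*(d) The list is full.* By (3) and (4), the expected number of entries into stage $s^*$ is $O(1+N/t^k)$. Markov's inequality applies for large $C_1$.

**Success probability.** Let $X$ count the candidates $p$ for which $A_p$ holds and the token lists $x$ in time. Then $E(X)\ge(t/4)(1/t)(1/2)=1/8$. Given $A_p$, the expected number of candidates $p'$ for which $A_{p'}$ holds is at most $1+n_e2^{-\beta(p)}+1/2\le5/2$. Hence $E(X^2)\le5/4$, and $P(X>0)\ge E(X)^2/E(X^2)\ge1/80$. □

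Put $\kappa=(k-2)/(k-1)$.

**Corollary 5.4.** *Given $M\le B^k$ and $\Delta>0$, an algorithm with*
$$O\big((M/B)^\kappa(B/\Delta)^2+(1+(B/\Delta)^k)\ell^{O(1)}\big)$$
*bits outputs a vector $0\le\hat f\le f$. The size of the output is bounded by the second term. If $F_1\le M$ and $F_k\le B^k$, then $E(f_i-\hat f_i)^2=O(\Delta^2)$ for every $i$.*

*Proof.* We first achieve $f_i-\hat f_i\le\Delta$ with probability at least $1/160$. Let $u\ge1$ be the least power of two with $u^{k-1}\ge B^k/M$. Then
$$(B/u)^k\le M/u\le2^{k-1}(B/u)^k.$$
If $\Delta\ge M$, output zero. If $\Delta<16u$, use Fact 5.1 with $\lceil M/\Delta\rceil=O(1+(B/\Delta)^k)$ counters.

Otherwise retain each arrival independently with probability $1/u$. A binomial variable with mean $a$ has $k$-th moment $O(a+a^k)$. So with probability $3/4$, the retained stream has $k$-th moment at most $N=\lceil CM/u\rceil$.

Apply Lemma 5.3 to this stream, with $t$ the power of two in $(\Delta/(4u),\Delta/(2u)]$. Count each listed item exactly in the original stream, starting with the arrival that lists it. If $f_i>\Delta$, Chebyshev's inequality shows that with probability $3/4$ at least $t$ of its first $\lceil\Delta\rceil$ occurrences are retained. This gives success probability $1/160$. The memory bound follows from $N/t^2=O(Mu/\Delta^2)=O((M/B)^\kappa(B/\Delta)^2)$ and $N/t^k=O((B/\Delta)^k)$.

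Now, for each $j\ge0$ with $2^j\Delta<M$, run $O(j+1)$ independent copies with error parameter $2^j\Delta$. Take the coordinatewise maximum of all the outputs. Then $P(f_i-\hat f_i>2^j\Delta)\le8^{-j}$, which bounds the second moment. The first memory term is multiplied by $O(\sum_j(j+1)4^{-j})=O(1)$. □

**Theorem 5.5.** *For $\alpha\le1$ there is an $(N,\alpha)$-point oracle that uses $O(\alpha^{-2}N^{1-2/k}+\alpha^{-k}\ell^{O(1)})$ bits.*

*Proof.* Cut the stream into blocks of lengths $M=1,2,4,\dots$, the last possibly incomplete. Every block that begins has $M\le F_1$. On each block, consider all powers of two $B\le2m$ such that $M\le B^k$ and $z:=M/(BN^{1-1/k})\le1$. For each, run Corollary 5.4 with
$$\Delta=\alpha B\max\{z^{\kappa/4},1/\ell\}/C.$$
When the block ends, keep only the outputs. The final estimate is the sum, over blocks, of the coordinatewise maximum over $B$.

The first memory term of a run is $O(z^{\kappa/2}\alpha^{-2}N^{1-2/k})$, which sums geometrically over $B$. All other terms, including the stored outputs, total $\alpha^{-k}\ell^{O(1)}$.

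Suppose $F_0\le N$, and take $B\in[F^{1/k},2F^{1/k})$. Then $F_1\le B^k$, and $F_1\le BN^{1-1/k}$ by Hölder's inequality. So this $B$ is used in every block, and its promise holds there. The value $z\le1$ doubles from block to block, and there are at most $\ell$ blocks. Hence the values $\Delta$ sum to $O(\alpha B/C)$. Minkowski's inequality finishes the proof for large $C$. □

## 5.2 Outlines

Let $C_0$ be a large constant.

**Lemma 5.6.** *Let $M\le Q$, $\Delta>0$ and $\lambda\ge C_0\ell^4$, and let $d\ge1$ be an integer. An algorithm with*
$$O\Big(\frac M\Delta\log\Big(2+\frac{\lambda Q}{M\Delta}\Big)+\Big(\frac Q{\Delta^2}+d\Big)\ell^{5}\Big)$$
*bits outputs a vector $0\le g\le f$ with at most $\lceil Q/\Delta^2\rceil$ non-zero entries. If $F_1\le M$ and $F_2\le Q$, then with probability $1-O(\ell)e^{-d}$ at most $16d/\lambda$ items have $f_i-g_i>2\Delta$.*

*Proof.* It suffices to achieve error $\Delta$ without the sparsity condition. We then keep the $\lceil Q/\Delta^2\rceil$ largest entries, and each discarded entry is at most $\Delta$.

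If $M/\Delta\le C_0\ell^4(Q/\Delta^2+d)$, use Fact 5.1. Otherwise $\Delta>C_0\ell^4Q/M\ge C_0\ell^4$ and $M/\Delta>C_0\ell^4d$. Let $q$ be the least power of two that is at least $\min\{1,\lambda/\Delta\}$. Put $\tau=q\Delta/2$ and $c=\lceil1+qQ/M\rceil$. The preceding inequalities give
$$\tau\ge C_0\ell^4c/6,\qquad qM\ge C_0\ell^4cd.\tag{5}$$

**Sampling.** Retain each arrival independently with probability $q$. Let $f_i'$ be the retained frequency and let $\mu_i=qf_i$. Then $E(e^{f'_i})\le e^{2\mu_i}$. So, except with probability $e^{-d}$, the retained stream has length at most $2qM+d\le3qM$.

For $y>0$ put $X(y)=\sum_i(f_i'-y)_+$. If $\mu_i\ge y/4$, then $E(e^{(f'_i-y)_+})\le e^{2\mu_i}\le e^{8\mu_i^2/y}$. If $\mu_i<y/4$, then
$$E(e^{(f'_i-y)_+})\le1+e^{-y}(e^{2\mu_i}-1)\le1+2\mu_ie^{-y/2}\le e^{2\mu_i/y}.$$
By independence and Markov's inequality, except with probability $e^{-d}$,
$$X(y)\le(8q^2Q+2qM)/y+d\le8cqM/y+d.\tag{6}$$
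Fix a retained stream that satisfies the length bound, and satisfies (6) for the $O(\ell)$ values of $y$ used below.

**Filters.** Pass this stream through filters $s=0,\dots,s^*-1$, where $s^*=\lceil\log\ell\rceil$. Put
$$M_s=3qM4^{-s},\qquad c_s=64c4^s,\qquad K_s=\lceil32\cdot2^sM_s/\tau\rceil=\lceil192\cdot2^{-s}M/\Delta\rceil.$$
Filter $s$ cuts its input into windows of $c_sK_s$ arrivals. It hashes (window, item) pairs to $[R_s]$ with its own $2d$-wise independent function. Here $R_s$ is the least power of two that is at least $128c_sK_s$.

In each window the filter starts a Misra–Gries table of $K_s$ counters on the hash values. If an arrival finds its counter equal to $c_s$, it is *passed* on and the table is unchanged. Otherwise it is *absorbed*, and its hash value is fed to the table.

By Fact 5.2, filter $s$ takes $O(K_s\log c_s+d\ell)$ bits. Since $c=O(1+\lambda Q/(M\Delta))$, the sum over $s$ is within the stated bound.

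**Each filter shortens the stream.** Fix an input to filter $s$ of length at most $M_s$. Give a (window, item) pair with $a\ge1$ arrivals the weight $w=\min\{a,c_s\}$. If no other pair in its window has the same hash value, at most $(a-c_s)_+$ of its arrivals pass. In any case at most $(a-c_s)_++w$ pass.

Order the pairs of each window by non-decreasing weight. Let $\xi$ indicate that a pair has the same hash value as an earlier pair of its window. In each group of colliding pairs, the first weighs no more than the second. So the output has length at most $X(c_s)+2\sum w\xi$.

Any $j\le d$ distinct pairs all have $\xi=1$ with probability at most $128^{-j}$. To see this, note that there are at most $(c_sK_s)^j$ ways to choose their earlier partners. Each choice is a forest with $j$ edges and at most $2d$ vertices, so its equalities hold with probability $R_s^{-j}$.

Expand the $d$-th power of $\sum w\xi$. Each factor either introduces a new pair or repeats one of fewer than $d$ earlier pairs. Hence
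$$E\Big(\sum w\xi\Big)^d\le(M_s/128+dc_s)^d\le(M_s/64)^d,$$
where the last step uses (5) and $16^s\le\ell^4$. Thus $\sum w\xi\le M_s/16$, except with probability $4^{-d}$. By (6), the output then has length at most
$$M_s/24+d+M_s/8\le M_{s+1}.$$
Assume from now on that this holds for every filter.

**Each item loses few arrivals.** By Fact 5.1, at most $2c_s$ arrivals with a given hash value are absorbed in one window. This holds regardless of collisions. So the number of absorbed arrivals of any item is at most
$$\sum_s(2M_s/K_s+2c_s)\le\tau/8+O(c\ell^2)\le\tau/4.$$

Feed the output of the last filter to a Misra–Gries table on the items themselves, with $\lceil4M_{s^*}/\tau\rceil=O(1+M/(\Delta\ell^2))$ counters. List an item when its counter reaches $\tau/2$. From that arrival on, count it exactly in the original stream. These counts form $g$. Every item is listed by the time $\tau$ of its arrivals have been retained.

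A listed item has $f'_i\ge\tau/2$. By (6), a list of capacity
$$128cqM/\tau^2+4d/\tau=O\big(M/(\Delta\tau)+Q/\Delta^2+d\big)$$
suffices. It fits in the stated memory because $\tau\ge\ell$.

**Exceptional items.** An item can have error above $\Delta$ only if $f_i>\Delta$ and fewer than $\tau$ of its first $\lceil\Delta\rceil$ arrivals are retained. This is impossible if $q=1$. Otherwise it has probability at most $e^{-\lambda/8}$, by the Chernoff bound, independently for different items. The probability that it happens to at least $j=\lceil16d/\lambda\rceil$ items is at most $(ne^{-\lambda/8})^j\le e^{-\lambda j/16}\le e^{-d}$. A union bound over all the failure events completes the proof. □

**Theorem 5.7.** *For $1\le t\le L$, an algorithm with $O(n/t+(n/t^2+L)\ell^{O(1)})$ bits outputs an $(L/t,\ t\sqrt{F_2/n})$-outline with probability at least $1-\delta/2$.*

*Proof.* If $t<C_0\ell^4$, use Fact 5.1 with $\lceil n/t\rceil$ counters. Every error is at most $tF_1/n\le t\sqrt{F_2/n}$.

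Otherwise use the blocks of Theorem 5.5. On the block of length $M$, consider all powers of two $u\in[n^{-1/2},2m]$ such that $M\le Q:=u^2n$ and $z:=M/(un)\le1$. For each such $u$ and each $j=0,\dots,\ell$, run Lemma 5.6 with
$$w=\frac{\max\{\sqrt z,1/\ell\}}{300},\qquad\Delta=2^jwtu,\qquad\lambda=\frac{2^{(k+1)j}t}{w},\qquad d=\lceil2L\rceil.$$
Keep only the outputs of finished blocks. Let $g$ be the sum, over blocks, of the coordinatewise maximum over $u$ and $j$.

These parameters satisfy
$$\frac M\Delta=O\Big(\frac{\sqrt z\,n}{2^jt}\Big),\qquad\frac{\lambda Q}{M\Delta}=O\Big(\frac{2^{kj}}{z^2}\Big),\qquad\frac Q{\Delta^2}=O\Big(\frac{n\ell^2}{t^2}\Big).$$
The sum of $\sqrt z\,2^{-j}(1+j+\log(1/z))$ over $u$ and $j$ is $O(1)$. This gives the memory bound.

For correctness, take $u\in[\sqrt{F_2/n},2\sqrt{F_2/n})$. Since $F_1\le\min\{F_2,\sqrt{nF_2}\}$, this $u$ is used in every block, and its promise holds there. All its runs succeed except with probability $O(\ell^3)e^{-2L}\le\delta/2$, because $L\ge C_0\ell^4$.

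The values $w$ for this $u$ sum to at most $1/60$ over the blocks. So for each $j\le\ell$, all but $\sum16d/\lambda\le(L/t)2^{-(k+1)j}$ items have total error at most $\sum2\Delta\le2^jt\sqrt{F_2/n}$. For $j>\ell$, this threshold exceeds every frequency. □

## 5.3 The Upper Bound

**Theorem 5.8.** *There is an $(\epsilon,\delta)$-approximation algorithm for $F_k$ that uses $O(\Psi(n,\epsilon,\delta)+L\epsilon^{-k}\ell^{O(1)})$ bits.*

*Proof.* Replacing $\epsilon$ by $\gamma$ changes the bound by a constant factor. If $L>\gamma^kn$, exact counters take $O(n\ell)$ bits, which is within the bound.

Otherwise run Algorithm 4.1. By Theorems 4.2 and 5.5, and the geometric decay of $N_j$, the trials take
$$O\big(L\gamma^{-2}(n/\sigma)^{1-2/k}+L\gamma^{-k}\ell^{O(1)}\big)\tag{7}$$
bits. If $L\le\gamma n^{1/k}$, choose $\sigma=1$. This gives the first term of $\Psi$.

If $L>\gamma n^{1/k}$, put $t=(\gamma^kn/L)^{1/(k-1)}$, so that $1\le t<L$. Choose $\sigma=L/t=\gamma^kn/t^k$. By the power mean inequality,
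$$t\sqrt{F_2/n}\le t(F/n)^{1/k}=\gamma(F/\sigma)^{1/k}.$$
So Theorem 5.7 supplies the outline required in step 1.

We have $L\gamma^{-k}=n/t^{k-1}$. The first term of (7) is therefore $L\gamma^{-k}t^{k-2}=n/t$, which is the second term of $\Psi$ up to a constant. The outline takes $O(n/t+(n/t^2+L)\ell^a)$ bits for some constant $a$. Finally, $n\ell^a/t^2$ is at most $n/t$ if $t\ge\ell^a$, and at most $\ell^{ak}n/t^{k-1}=\ell^{ak}L\gamma^{-k}$ otherwise. □

# 6 A Matching Lower Bound

Let $\mathcal P$ be the distribution of an $r\times n$ zero-one matrix with independent entries of mean $p$. For $A\subseteq[n]$, obtain $\mathcal Q_A$ from $\mathcal P$ by forcing each entry in the columns of $A$ to be $1$, independently with probability $1/2$.

Consider a deterministic protocol in which player $j$ sees row $j$ and the previous message, and sends a message of $b\ge1$ bits. Let $\mathrm{KL}_A$ be the divergence $\mathrm{KL}(\mathcal P\,\|\,\mathcal Q_A)$ between the two laws of the transcript, in nats.

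**Lemma 6.1.** *Let $A$ be a uniformly random set of size $s\le n/2$, and put $\chi=(b+s)/(pn)$. Then $E(\mathrm{KL}_A)\le9rs(\chi+\sqrt\chi)$. If $s=1$, then $E(\mathrm{KL}_A)\le6r\chi$.*

*Proof.* For fixed $A$ the rows are independent under both laws, and $\mathcal P$ does not depend on $A$. By the chain rule, it suffices to treat one row $X$ and one $b$-bit function $w$ of it.

List $A$ in random order as $i_1,\dots,i_s$, and let $A_j$ consist of the first $j$ elements. Fix $A_{j-1}$ and a value $w$ with $\mathcal P(w)>0$. For $i\notin A_{j-1}$, put
$$\pi_i=\mathcal Q_{A_{j-1}}(X_i=1\mid w),\qquad y_i=\pi_i/p-1\ge-1.$$
In a product measure, forcing $X_i=1$ is the same as conditioning on it. Thus $\mathcal Q_{A_j}(w)=\mathcal Q_{A_{j-1}}(w)(1+y_{i_j}/2)$. With $w$ drawn from $\mathcal P$ and $\psi(y)=\min\{y^2,|y|\}$, we obtain
$$E(\mathrm{KL}_A)=\sum_{j\le s}E\big(-\ln(1+y_{i_j}/2)\big)\le\sum_{j\le s}E\big(\psi(y_{i_j})-y_{i_j}/2\big).$$

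The binary divergence satisfies
$$\mathrm{kl}(\pi_i\|p)\ge p\big((1+y_i)\ln(1+y_i)-y_i\big)\ge p\,\psi(y_i)/3.$$
Divergence from a product measure is at least the sum of the marginal divergences. Since $\mathcal Q_{A_{j-1}}\ge2^{-s}\mathcal P$, this gives
$$\sum_{i\notin A_{j-1}}\mathrm{kl}(\pi_i\|p)\le\ln\frac1{\mathcal Q_{A_{j-1}}(w)}\le\ln\frac1{\mathcal P(w)}+s.$$
The right side has expectation at most $b+s$. The index $i_j$ is uniform among at least $n/2$ coordinates, so $E(\psi(y_{i_j}))\le6\chi$.

The first claim follows from $|y|\le\psi(y)+\sqrt{\psi(y)}$ and Jensen's inequality. The second follows because $E(y_{i_1})=0$. □

**Theorem 6.2.** *Suppose that $L\le\epsilon^kn$, and that $m\ge Cn$ for a large constant $C$. Every $(\epsilon,\delta)$-approximation algorithm for $F_k$ uses $\Omega(\Psi(n,\epsilon,\delta))$ bits, even if it is not charged for its random bits.*

*Proof.* We may assume $n$ is large. Let $C_1$ be a large constant. Take the median of $O(C_1)$ copies, so that the failure probability is at most $e^{-C_1L}$. Let $b$ be the resulting memory. For an integer $1\le s\le\epsilon^kn$, chosen later, put
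$$h=\lceil(n/s)^{1/k}\rceil,\qquad r=\lceil C_1\epsilon h\rceil\ge C_1,\qquad p=1/r,\qquad G=rsh^{k-1}.$$

**The stream.** Each player inserts the items that have a $1$ in that player's row, and forwards the memory. A referee who knows $A$ then inserts $h$ copies of each item of $A$. If $Z_i$ is the sum of column $i$, then
$$F_k=\sum_{i\notin A}Z_i^k+\sum_{i\in A}(h+Z_i)^k.$$
Under either law, the length is at most $2n+2rs+sh\le m$, except with probability $e^{-rs}$.

For $i\notin A$, the variable $Z_i$ is binomial with mean $1$, so $E(Z_i^{2k})=O(1)$. Let $\theta=sh^k+E\sum_{i\notin A}Z_i^k$. Then $\theta=O(n)$, with a constant independent of $C_1$. Also $G\ge C_1\epsilon n$ and $G^2\ge rsn$. In particular $\epsilon\theta<G/16$.

Under $\mathcal P$, the first sum has variance $O(n)=O(G^2/r)$. The second exceeds $sh^k$ by $O(sh^{k-1})=O(G/r)$ in expectation. Hence $F_k\le\theta+G/8$ with probability at least $0.9$.

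Under $\mathcal Q_A$, Hoeffding's inequality gives $\sum_{i\in A}Z_i\ge rs/4$, except with probability $e^{-rs/8}$. By convexity, the second sum is then at least $sh^k+G/2$. For the first sum we use a standard lower tail bound: a sum of independent non-negative variables $V_i$ falls $x$ below its mean with probability at most $\exp(-x^2/(2\sum E(V_i^2)))$. Taking $x=G/8$, we get $F_k\ge\theta+3G/8$, except with probability $2e^{-\Omega(rs)}$.

**The test.** The referee accepts if the estimate is at most $(1+\epsilon)(\theta+G/8)$. This number is smaller than $(1-\epsilon)(\theta+3G/8)$. So the referee accepts with probability at least $1/2$ under $\mathcal P$. Under $\mathcal Q_A$ the probability is at most $\zeta=e^{-C_1L}+3e^{-\Omega(rs)}$, where the implied constant does not depend on $C_1$.

Treat $A$ and the algorithm's coins as side information, with the same distribution under both laws. By data processing, for large $C_1$,
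$$E(\mathrm{KL}_A)\ge\tfrac12\ln(1/\zeta)-\ln2=\Omega(\min\{L,rs\}).\tag{8}$$
Here the expectation includes the coins, and Lemma 6.1 applies to each fixing of them. From now on $C_1$ is fixed.

**Case $L\le\epsilon n^{1/k}$.** Take $s=1$. Then $L\le r=O(\epsilon n^{1/k})$. By (8) and Lemma 6.1, $r^2(b+1)/n=\Omega(L)$. Thus $b=\Omega(\epsilon^{-2}n^{1-2/k}L)$.

**Case $L>\epsilon n^{1/k}$.** Put $t=(\epsilon^kn/L)^{1/(k-1)}\in[1,L)$. Take $s=\lceil aL/t\rceil$ for a small constant $a\le1/2$. Then $s\le L/t\le\epsilon^kn$, and
$$rs\le4C_1\epsilon n^{1/k}s^{1-1/k}\le4C_1L.$$
So the right side of (8) is $\Omega(rs)$. Lemma 6.1 now gives $\chi=r(b+s)/n\ge c_0$, for a constant $c_0>0$ independent of $a$.

For small $a$ and large $n$, we have $rs/n\le4C_1(a+1/n)^{1-1/k}\le c_0/2$. Hence $b\ge c_0n/(2r)$. Since $r\le4C_1a^{-1/k}t$, we conclude that $b=\Omega(n/t)=\Omega(\Psi)$. □

The same argument shows that deletions destroy the saving in the second term of $\Psi$. Related bounds appear in [18] for $L=o(n^{1/k})$, and in [12] for linear sketches.

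**Proposition 6.3.** *Let $\epsilon\ge n^{-1/k}$. On streams of $O(n^2)$ updates of value $\pm1$, every $(\epsilon,\delta)$-approximation algorithm for $\sum_i|f_i|^k$ uses $\Omega(\min\{n,\epsilon^{-2}n^{1-2/k}L\})$ bits.*

*Proof.* Use the preceding reduction with $s=1$, $p=1/2$, $r=\lceil C_1\epsilon^2n^{2/k}\rceil$ and $h=\lceil\sqrt r\,n^{1/k}\rceil$. An entry $1$ is now an update $+1$, and an entry $0$ is an update $-1$. Let $Z_i$ be the signed column sum, $G=rh^{k-1}$ and $\theta=h^k+E\sum_{i\notin A}|Z_i|^k$.

Then $\theta=O(h^k)$, so $\epsilon\theta=O(G/\sqrt{C_1})$. Also $\sum_{i\notin A}E|Z_i|^{2k}=O(nr^k)=O(G^2/r)$. For the item $i\in A$, under $\mathcal P$ we have $E\big||h+Z_i|^k-h^k\big|=O(G/\sqrt r)$. Under $\mathcal Q_A$ we have $Z_i\ge r/4$, except with probability $e^{-r/32}$.

The same test therefore gives (8). By Lemma 6.1, $r(b+1)/n=\Omega(\min\{L,r\})$. □

We can now state the main theorem.

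**Theorem 6.4.** *For every $k>2$ there is a constant $C$ with the following property. If $m\ge Cn$ and $\ln(1/\delta)\le\epsilon^kn/\ell^C$, then the one-pass space complexity of $(\epsilon,\delta)$-approximating $F_k$ on insertion-only streams is*
$$\Theta\Big(\min\Big\{\epsilon^{-2}n^{1-\frac2k}\ln\tfrac1\delta,\ \ \epsilon^{-\frac k{k-1}}\,n^{1-\frac1{k-1}}\big(\ln\tfrac1\delta\big)^{\frac1{k-1}}\Big\}\Big)\ \text{ bits.}$$

*Proof.* Both terms of $\Psi$ are at least $L\epsilon^{-k}(\epsilon^kn/L)^{1-2/k}$. So for large $C$, the additive term in Theorem 5.8 is $O(\Psi)$. Theorem 6.2 gives the lower bound. □
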